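# Convergence Rates of Discrete MDL for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data, the prediction error of two-part Minimum Description Length (MDL) is bounded by the index of resolvability. For general processes, Poland and Hutter showed that the error can stay large for exponentially many steps, and asked whether rapidly decaying bounds hold beyond the i.i.d. case. We answer this question. The decisive parameter is the *span* $A$ of the model class, the largest amount by which the history can change a model's expected future excess log loss. For bounded likelihood ratios and every light-tailed prior, the Kullback-Leibler error of MDL, averaged over steps $n$ to $2n$, is at most $e^A\,\mathrm{poly}(A)$ times the index of resolvability. For stationary Markov chains with mixing time $\tau$, the bound holds at every single step, with an extra factor $(\tau\ln n)^2$. The exponent is optimal, so dependence can cost MDL a factor exponential in the mixing time. A lazy variant of MDL avoids this cost. Noise-free classification behaves differently: up to logarithms, its worst-case error is linear in the mixing time and quadratic in the description length.

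## 1 Introduction

The model that describes the past most briefly should be trusted about the future. This is the promise of the Minimum Description Length principle [Grü07]. In its two-part form, MDL gives each model $\nu$ of a countable class a prior weight $w_\nu$, and selects the model for which weight times likelihood is largest.

How soon is the promise kept? For i.i.d. data the answer goes back to Barron and Cover [BC91], with refinements in [Li99, Zha04]. If the weights have *light tails*, meaning $\sum_\nu w_\nu^\alpha\le1$ for some $\alpha<1$, then the error after $n$ observations is bounded by a multiple of the index of resolvability. When the true distribution $\mu$ is in the class, this index is at most $(\ln w_\mu^{-1})/n$.

For arbitrary processes, Poland and Hutter [PH05] bounded the total error by $O(w_\mu^{-1})$ and showed that this is sharp. They separated a tolerable case, where the error decays like $1/n$ for a long time, from a critical case, where it does not decay at all for a long time. They left open whether the light-tails bounds, which exclude the critical case, extend beyond i.i.d. data [PH05, end of Section 5].

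Later work proves convergence in total variation [Hut09] and finite total error for heavier penalties or approximate minimization [Mil20, LMTY26]. Rates for dependent data are known when the fitted model is judged on the sample as a whole, or on a fresh draw from the process [Yu94, Grü07, ZT22, Res27]. Rates for the *next symbol* are known for mixtures and their averages [HJW21, HJW24], and there are related guarantees for stable online algorithms [AD13]. These results do not cover the next prediction of MDL. The difficulty is that the most recent symbols both decide which model is selected and form the context in which it is used.

We resolve this difficulty and determine its price. Suppose that one-step log likelihood ratios are bounded by $B$, and that the history can change a model's expected future excess loss by at most $A$. We prove that MDL obeys the resolvability bound up to a factor $e^{A+B}\mathrm{poly}(A,B)$. This holds on average over steps $n$ to $2n$, for every light-tailed prior, and $\mu$ need not be in the class. If it is, the cumulative error is $O(\ln w_\mu^{-1}\cdot\ln n)$. For stationary Markov chains we also bound the error at each step. Neither exponent can be lowered. In particular, the familiar rule that mixing time $\tau$ reduces the sample size from $n$ to $n/\tau$ is false for MDL prediction. The correct worst-case factor is $e^{\Theta(\tau)}$.

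Section 2 introduces the span. Sections 3 and 4 treat lazy and static MDL and contain the main theorem. Section 5 bounds the instantaneous error, and Section 6 gives the lower bounds. Section 7 covers Markov and hidden Markov models and classification. Section 8 concludes.

## 2 Notation and Basic Estimates

Let $\mathcal X$ be a finite alphabet. None of our bounds depends on its size. The data $x_1x_2\ldots$ are drawn from a measure $\mu$, to which $\mathbf P$ and $\mathbf E$ refer. We write $x_{1:t}$ for the first $t$ symbols and $\epsilon$ for the empty string. A *history* is a string of positive $\mu$-probability.

Let $\mathcal C$ be a countable class of measures with weights $w_\nu>0$, and put $k_\nu=\ln w_\nu^{-1}$. Except for the noise-free results of Section 7.2, we assume that for some $0<\alpha<1$ and $B\ge1$,

$$\sum_\nu w_\nu^\alpha\le1\qquad\text{and}\qquad e^{-B}\mu(a|x)\le\nu(a|x)\le e^{B}\mu(a|x)\tag{1}$$

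for all models $\nu$, histories $x$ and symbols $a$. The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line.

The *score* of a model and the best score are

$$S_\nu(t)=\ln\frac{w_\nu\,\nu(x_{1:t})}{\mu(x_{1:t})},\qquad F_t=\max_\nu S_\nu(t).$$

The MDL estimate $\nu_t$ is a maximizer, with ties broken by any rule. Comparing scores does not require knowing $\mu$. *Static MDL* predicts $x_{t+1}$ by $\nu_t(\cdot|x_{1:t})$. Define

$$D_s(\nu|x)=\sum_{y\in\mathcal X^s}\mu(y|x)\ln\frac{\mu(y|x)}{\nu(y|x)},\qquad \mathcal E_t=\mathbf E\,D_1(\nu_t|x_{1:t}).$$

Thus $\mathcal E_t$ is the instantaneous Kullback-Leibler error of static MDL. It dominates the Hellinger and the square error. Finally, let

$$R_n=1+\inf_\nu\{k_\nu+D_n(\nu|\epsilon)\}.$$

Apart from the added 1, $R_n/n$ is the index of resolvability. If $\mu\in\mathcal C$, then $R_n\le1+\ln w_\mu^{-1}$. Since $\mathbf Ee^{F_n}\le\sum_\nu w_\nu\le1$,

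$$1-R_n=\sup_\nu\mathbf ES_\nu(n)\le\mathbf EF_n\le0.\tag{2}$$

The function $\varphi(y)=e^y-1-y$ satisfies the elementary inequalities $y^2/(2+|y|)\le\varphi(y)\le(2+|y|)(e^{y/2}-1)^2$. Let $Y$ be a random variable with $\mathbf Ee^Y=1$ and $|Y|\le b$, where $b\ge1$. Its relative entropy $D=-\mathbf EY=\mathbf E\varphi(Y)$ and its Hellinger distance $H=\mathbf E(e^{Y/2}-1)^2$ then obey

$$H\le D\le3bH,\qquad \mathbf EY^2\le3bD.\tag{3}$$

**Definition 1.** The *span* of $\mathcal C$ under $\mu$ is
$$A=\sup\big\{D_s(\nu|x)-D_s(\nu|x')\big\},$$
where the supremum is over all $\nu\in\mathcal C$, all $s\ge1$, and all histories $x,x'$ of any lengths.

If $\mu$ and the models are i.i.d., then $A=0$. Section 7.1 bounds $A$ for dependent classes. We assume $A<\infty$ and write
$$L=A+B.$$
By the chain rule, $R_n\le R_{2n}\le2R_n+A$.

The name *span* and the following construction are borrowed from average-reward decision processes [Put94].

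**Lemma 2.** *Each model $\nu$ has a rate $d_\nu\in[0,B]$ with $|D_s(\nu|x)-sd_\nu|\le A$ for all $s$ and $x$. There is also a function $V_\nu$ from histories to $[0,A]$ such that $S_\nu(t)-V_\nu(x_{1:t})+td_\nu$ is a martingale.*

**Proof.** By the chain rule, $\sup_xD_s(\nu|x)$ is subadditive in $s$ and $\inf_xD_s(\nu|x)$ is superadditive. They differ by at most $A$. By Fekete's lemma they have a common rate $d_\nu$, and $sd_\nu$ lies between them.

The averages $\frac1N\sum_{s=1}^N(D_s(\nu|x)-sd_\nu)$ are bounded, so along a subsequence they converge for every $x$. The limit $V_\nu$ oscillates by at most $A$, and the chain rule gives
$$V_\nu(x)=D_1(\nu|x)-d_\nu+\sum_a\mu(a|x)V_\nu(xa).$$
This is the martingale property. Now subtract $\inf V_\nu$. □

We use the standard device behind resolvability bounds [BC91, Zha04]. Let $X_\nu$ be uniformly bounded random variables and $\hat\nu$ any random model. Then

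$$\mathbf Ee^{X_\nu}\le1\ \text{ for all }\nu\quad\Longrightarrow\quad\mathbf EX_{\hat\nu}\le\alpha\,\mathbf Ek_{\hat\nu}.\tag{4}$$

Indeed, $\mathbf E\exp(X_{\hat\nu}-\alpha k_{\hat\nu})\le\sum_\nu w_\nu^\alpha\le1$, and Jensen's inequality applies.

**Lemma 3.** *If a random model $\hat\nu$ satisfies $\mathbf ES_{\hat\nu}(n)\ge-r$ with $r\ge1$, then $\mathbf Ek_{\hat\nu}\le Cr$ and $\mathbf Ed_{\hat\nu}\le CLr/n$.*

**Proof.** Let $\Lambda_\nu=S_\nu(n)+k_\nu$. Then $|\Lambda_\nu|\le nB$, so $\mathbf Ek_{\hat\nu}$ is finite. Since $\mathbf Ee^{\Lambda_\nu}=1$, (4) gives
$$\mathbf Ek_{\hat\nu}-r\le\mathbf E\Lambda_{\hat\nu}\le\alpha\,\mathbf Ek_{\hat\nu}.$$
Hence $\mathbf Ek_{\hat\nu}\le r/(1-\alpha)$ and $\mathbf E\Lambda_{\hat\nu}\ge-r$.

For fixed $\nu$, let $g_t=D_1(\nu|x_{1:t})$ and $\Gamma_\nu=\sum_{t<n}g_t$. By (3), the square root of the next likelihood ratio has conditional mean at most $1-g_t/(6B)$. So $\mathbf E\exp(\Lambda_\nu/2+\Gamma_\nu/(6B))\le1$, and (4) yields $\mathbf E\Gamma_{\hat\nu}\le CBr$.

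It remains to compare $\Gamma_\nu$ with $nd_\nu$. If $d_\nu>0$, let $s=\lceil2L/d_\nu\rceil$, so that $2L\le sd_\nu\le3L$. Let $Z$ be the sum of $s$ consecutive terms $g_t$, and condition on the history at the start of this block. Lemma 2 gives $\mathbf EZ\ge sd_\nu/2$. It also gives, with sums restricted to the block,
$$\mathbf EZ^2\le2\,\mathbf E\sum_tg_t\,\mathbf E\Big[\sum_{t'\ge t}g_{t'}\,\Big|\,x_{1:t}\Big]\le8L\,\mathbf EZ.$$
For $\theta=1/(8L)$ it follows that $\mathbf Ee^{-\theta Z}\le1-\theta\,\mathbf EZ/2\le e^{-\theta sd_\nu/4}$. Multiplying over $\lfloor n/s\rfloor$ blocks,
$$\mathbf E\exp\big(\theta(nd_\nu/4-\Gamma_\nu)-1\big)\le1.$$
This also holds if $d_\nu=0$. By (4), $n\,\mathbf Ed_{\hat\nu}\le4\,\mathbf E\Gamma_{\hat\nu}+32L(1+\mathbf Ek_{\hat\nu})\le CLr$. □

So the MDL estimate has small error *in the long run*. It may still lose up to $A$ right after it is selected, and MDL may select a new model at every step.

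## 3 Lazy MDL

We first study a predictor that changes its model only when the gain in score outweighs this possible loss. In adaptive control, this device is known as hysteresis switching [MMG92].

**Definition 4.** *Lazy MDL* starts with $\lambda_0=\nu_0$. At time $t$ it computes $J_t=F_t-S_{\lambda_{t-1}}(t)$. If $J_t\ge A+1$, it *switches* to $\lambda_t=\nu_t$. Otherwise $\lambda_t=\lambda_{t-1}$. It predicts by $\lambda_t(\cdot|x_{1:t})$.

**Theorem 5.** *Let $n\ge1$, and let $N$ be the number of switches at times in $(n,2n]$. Then*
$$\mathbf EN\le CL^2R_n\qquad\text{and}\qquad\sum_{t=n}^{2n-1}\mathbf E\,D_1(\lambda_t|x_{1:t})\le CL^3R_n.$$

**Proof.** Put $r=2(R_n+A)\le2LR_n$. We always have $S_{\lambda_t}(t)>F_t-A-1$. For $n\le t\le2n$, (2) therefore gives $\mathbf ES_{\lambda_t}(t)\ge-r$, and Lemma 3 gives $\mathbf Ed_{\lambda_t}\le CLr/n$.

Consider $M_t=S_{\lambda_t}(t)-V_{\lambda_t}(x_{1:t})$. By Lemma 2, observing $x_t$ changes it by $-d_{\lambda_{t-1}}$ in conditional mean. A switch then raises it by at least $J_t-A$. Also $\mathbf EM_{2n}\le0$ and $\mathbf EM_n\ge-r-A$. Summing over the switches in $(n,2n]$,
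$$\mathbf E\sum(J_t-A)\le\mathbf E(M_{2n}-M_n)+\sum_{t=n}^{2n-1}\mathbf Ed_{\lambda_t}\le CLr.$$
Each term $J_t-A$ is at least 1, which proves the first claim.

The change in $S_{\lambda_t}(t)$ consists of the log likelihood ratios of the lazy predictions and the gains at switches. Hence the total error equals
$$\mathbf E\sum J_t+\mathbf ES_{\lambda_n}(n)-\mathbf ES_{\lambda_{2n}}(2n).$$
At a switch, $J_t\le(A+1)(J_t-A)$. So the total error is at most $CL^2r+r$. □

## 4 Static MDL

We now compare static MDL with lazy MDL. A predictor that keeps losing against $\mu$ must occasionally have a winning streak. A high enough streak of static MDL forces lazy MDL to switch or to have a streak of its own, and Theorem 5 makes both events rare.

Let $W_n,\ldots,W_{2n}$ be an adapted process whose increments $\Delta_t$ satisfy $|\Delta_t|\le B$ and $\mathbf E[e^{\Delta_t}|x_{1:t-1}]=1$. Its *loss* is $\mathcal D=\mathbf E(W_n-W_{2n})$. For $b>0$, let $N_b(W)$ be the largest number of disjoint intervals $(s,t]$ with $W_t-W_s\ge b$.

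The next lemma is a form of the false-alarm estimate for the CUSUM test [Pag54], with time measured in relative entropy as in [Mou04].

**Lemma 6.** $\ \varphi(b)\,\mathbf EN_b(W)\le\mathcal D\le2Be^{b+B}\big(1+\mathbf EN_b(W)\big).$

**Proof.** Let $U_n=0$ and $U'_t=U_{t-1}+\Delta_t$. Put $U_t=U'_t$ if $0\le U'_t<b$, and $U_t=0$ otherwise. Call $t$ an *alarm* if $U'_t\ge b$. Every interval $(s,t]$ with $W_t-W_s\ge b$ contains an alarm. Conversely, every alarm ends such an interval, starting at the previous zero of $U$. So there are exactly $N_b(W)$ alarms.

We have $\mathbf E\varphi(U'_t)=\mathbf E\varphi(U_{t-1})-\mathbf E\Delta_t$ and $\varphi(U'_t)\ge\varphi(U_t)+\varphi(b)1_{\rm alarm}$. Summing over $t$ gives the left inequality.

For the right one, let $y_t=\max(0,-U'_t)\le B$. Since $U_t\le U_{t-1}+\Delta_t+y_t$, we get $\mathbf E\sum_ty_t\ge\mathcal D$. Moreover $\mathbf Ee^{U'_t}=\mathbf Ee^{U_{t-1}}$ and
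$$e^{U_t}\ge e^{U'_t}+(1-e^{-y_t})-e^{b+B}1_{\rm alarm}.$$
Use $1-e^{-y_t}\ge y_t/(2B)$ and sum over $t$. This gives $e^b\ge\mathcal D/(2B)-e^{b+B}\,\mathbf EN_b(W)$. □

**Theorem 7.** *For every measure $\mu$, every weighted class satisfying (1) with span $A$, and every $n\ge1$, static MDL satisfies*
$$\frac1n\sum_{t=n}^{2n-1}\mathcal E_t\ \le\ C\,(A+B)^4\,e^{A+B}\,\frac{R_n}{n}.$$

**Proof.** Let $W$ and $W'$ have the increments
$$S_{\nu_{t-1}}(t)-S_{\nu_{t-1}}(t-1)\qquad\text{and}\qquad S_{\lambda_{t-1}}(t)-S_{\lambda_{t-1}}(t-1).$$
Their losses are the total errors of static and lazy MDL on this range. Since $S_{\nu_{t-1}}(t-1)=F_{t-1}$ and $S_{\nu_{t-1}}(t)\le F_t$, the increments of $W$ are at most those of $F$.

Suppose that $W_t-W_s\ge A+2$ and that lazy MDL does not switch in $(s,t]$. Its model $\lambda=\lambda_s=\lambda_t$ then satisfies
$$S_\lambda(t)>F_t-A-1\ge F_s+1\ge S_\lambda(s)+1,$$
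so $W'_t-W'_s\ge1$. Consequently
$$N_{A+2}(W)\le N+N_1(W').$$
By Theorem 5 and the left inequality of Lemma 6, the right side has expectation at most $CL^3R_n$. Apply the right inequality of Lemma 6 to $W$ with $b=A+2$. □

The bound carries over to the *normalized dynamic* predictor of [PH05]. With $\varrho(x)=\max_\nu w_\nu\nu(x)$, it predicts $a$ with probability $\varrho(xa)/\sum_{a'}\varrho(xa')$.

**Corollary 8.** *The cumulative Kullback-Leibler error of static MDL in the first $n$ steps is at most $CL^4e^LR_n\ln(2n)$. For normalized dynamic MDL, the same holds with an extra factor $e^B$.*

**Proof.** For static MDL, use $\mathcal E_0\le B$ and sum Theorem 7 over dyadic ranges.

For dynamic MDL, let $\Delta=F_{t+1}-F_t$ and $\Delta_0=S_{\nu_t}(t+1)-F_t$, so that $\Delta_0\le\Delta\le B$. Given $x_{1:t}$, its error is $\ln\mathbf Ee^\Delta-\mathbf E\Delta$, and
$$\ln\mathbf Ee^\Delta\le\mathbf E(e^\Delta-e^{\Delta_0})\le e^B\,\mathbf E(\Delta-\Delta_0).$$
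The expected error is thus at most $e^B\mathcal E_t+(e^B-1)\mathbf E(F_{t+1}-F_t)$. The last term telescopes, and $\mathbf EF_n-F_0\le R_n$. □

The factor $\ln(2n)$ cannot be dropped, as the Bernoulli example in [PH05, Section 5] shows.

## 5 Instantaneous Error

Theorem 7 leaves room for isolated steps with large error. We now exclude them for Markov chains. In this section, $\mu$ and all models are time-homogeneous first-order chains, and $\mu$ is stationary with marginal $\pi$. Higher orders reduce to this case by enlarging the alphabet. Now $D_s(\nu|x_{1:t})$ depends only on $x_t$, and its mean under $\pi$ is $sd_\nu$.

Let $\beta(m)$ be the total variation distance between the law of $(x_1,x_{m+1})$ and $\pi\otimes\pi$. It is non-increasing in $m$. By the Markov property, it also bounds the distance from independence of $x_{1:s}$ and $(x_{s+m},x_{s+m+1},\ldots)$.

**Theorem 9.** *If $m\ge1$ and $\beta(m)\le n^{-2}$, then*
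$$\mathcal E_n\le C\,(A+B)^4\,e^{A+B}\,m^2\,\frac{R_n}{n}.$$

Since $\mathcal E_n\le B$, we may assume $n\ge8m$. Again let $r=2(R_n+A)$. The proof uses the best *anticipated* score
$$G_t=\max_\nu\big\{S_\nu(t)-D_m(\nu|x_t)\big\}=\max_\nu\mathbf E\big[S_\nu(t+m)\,\big|\,x_{1:t}\big].$$
For $t=n\pm m$, its maximizer $\hat\nu$ has $\mathbf ES_{\hat\nu}(t+m)=\mathbf EG_t\ge-r$. By Lemma 3,

$$\mathbf Ek_{\hat\nu}\le Cr,\qquad\mathbf Ed_{\hat\nu}\le CLr/n.\tag{5}$$

The same bounds hold for $\nu_n$. We first show that $\mathbf EG_t$ cannot rise abruptly.

**Lemma 10.** $\ \mathbf EG_{n+m}-\mathbf EG_{n-m}\le CLm^2r/n.$

**Proof.** Let $\hat\nu$ attain $G_{n+m}$. We shorten the sample in its interior and evaluate $\hat\nu$ on the result.

Let $q=\lfloor n/(4m)\rfloor$ and $a_i=4m(i-1)+1$ for $1\le i\le q$. Given $x=x_{1:n+m}$, draw independent *bridges*. The $i$th bridge is a path of $\mu$ with $m$ transitions, conditioned to lead from $x_{a_i}$ to $x_{a_i+3m}$. If no such path exists, take any string of that length with these ends, and give impossible transitions the log likelihood ratio 0.

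Replace the stretch $x_{a_i:a_i+3m}$ by the $i$th bridge. The resulting string $x^{(i)}$ has length $n-m$ and the same last symbol as $x$. Let $P_i(\nu)$ and $Q_i(\nu)$ be the log likelihood ratios of $\nu$ against $\mu$ on the removed and the inserted transitions. Then

$$G_{n+m}(x)-G_{n-m}(x^{(i)})\le P_i(\hat\nu)-Q_i(\hat\nu).\tag{6}$$

The laws of $(x_1,x_{3m+1})$ and $(x_1,x_{m+1})$ are within $2n^{-2}$ of each other. By the Markov property, the law of $x^{(i)}$ is within $2n^{-2}$ of that of $x_{1:n-m}$. The function $G_{n-m}$ oscillates by at most $2Bn$. Hence $\mathbf EG_{n-m}(x^{(i)})\le\mathbf EG_{n-m}+4B/n$.

The removed stretches are disjoint, so $\mathbf E\exp\sum_iP_i(\nu)=1$. By (4), $\mathbf E\sum_iP_i(\hat\nu)\le\mathbf Ek_{\hat\nu}$.

The stretches are also $m$ steps apart. So the bridges can be coupled with $q$ independent stationary paths, with failure probability at most $3qn^{-2}$. On a stationary path, the log likelihood ratio $Q$ has $|Q|\le mB$ and $-\mathbf EQ=md_\nu$. With $\theta=1/(mB)$, (3) gives
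$$\mathbf Ee^{-\theta Q}\le1+\theta md_\nu+\theta^2\mathbf EQ^2\le e^{4\theta md_\nu}.$$
Apply (4) to the independent paths and add the cost of a failed coupling:
$$-\frac1q\,\mathbf E\sum_iQ_i(\hat\nu)\le4m\,\mathbf Ed_{\hat\nu}+\frac{mB}{q}\,\mathbf Ek_{\hat\nu}+2mB\cdot3qn^{-2}.$$
Now average (6) over $i$, and use (5) and $n/(8m)\le q\le n/(4m)$. □

Next we show that a model with a large immediate error and a small rate has a definite chance of overtaking an accurate rival.

**Lemma 11.** *Fix a history $x$ and models $\nu,\lambda$. Let $Y$ and $Y'$ be their log likelihood ratios against $\mu$ on the next $m$ symbols. Then, with expectation conditional on $x$,*
$$D_1(\nu|x)\le CL^2e^L\Big(\mathbf E(Y-Y')^++D_m(\lambda|x)+md_\nu\Big).$$

**Proof.** We may assume $md_\nu\le1$. Let $H,H'$ be the Hellinger distances belonging to $Y,Y'$. The Hellinger distance on one symbol is at most that on $m$ symbols. So (3) gives $D_1(\nu|x)\le3BH$ and $H'\le D_m(\lambda|x)$. Since $e^Y$ and $e^{Y'}$ both have mean 1,
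$$H\le2H'+2\,\mathbf E|e^Y-e^{Y'}|=2H'+4\,\mathbf E(e^Y-e^{Y'})^+.$$
Let $T$ be the event that a partial sum of $Y$ reaches $b=A+5$. The first such partial sum is at most $b+B$. By optional stopping,
$$\mathbf E(e^Y-e^{Y'})^+\le e^b\,\mathbf E(Y-Y')^++\mathbf E[e^Y1_T]\le e^b\,\mathbf E(Y-Y')^++e^{b+B}\,\mathbf P(T).$$

Condition on the history at the moment $b$ is reached, and let $Z$ be the rest of $Y$. Lemma 2 gives $-\mathbf EZ\le A+1$, and $\mathbf EZ^+\le\mathbf Ee^Z=1$. So the negative part of $Z$ has mean at most $A+2$. By Markov's inequality, $Z>-(A+3)$ with probability at least $1/(A+3)$. Therefore
$$\frac{\mathbf P(T)}{A+3}\le\mathbf P(Y\ge2)\le\mathbf P(Y-Y'\ge1)+\mathbf P(Y'\ge1)\le\mathbf E(Y-Y')^++3H'.$$
The last step uses $(\sqrt e-1)^2>1/3$. Combining the three displays proves the claim. □

**Proof of Theorem 9.** Let $\nu=\nu_n$, and let $\lambda$ attain $G_{n-m}$. Let $Y,Y'$ be their log likelihood ratios on $x_{n+1:n+m}$. Since $S_\nu(n)\ge S_\lambda(n)$, trying both models in $G_{n+m}$ gives
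$$G_{n+m}\ge S_\lambda(n)+Y'+(Y-Y')^+-D_m(\lambda|x_{n+m})-D_m(\nu|x_{n+m}).$$
We have $\mathbf ES_\lambda(n)=\mathbf EG_{n-m}$ and $\mathbf EY'=-\mathbf ED_m(\lambda|x_n)$. Hence
$$\mathbf E(Y-Y')^+\le\mathbf EG_{n+m}-\mathbf EG_{n-m}+\mathbf E\big[D_m(\lambda|x_n)+D_m(\lambda|x_{n+m})+D_m(\nu|x_{n+m})\big].$$
In each of the last three terms, the model is chosen at least $m$ steps before the state at which it is evaluated. So each has expectation at most $m$ times the expected rate of that model, plus $mB\beta(m)$. By (5) and Lemma 10,
$$\mathbf E(Y-Y')^++\mathbf ED_m(\lambda|x_n)+m\,\mathbf Ed_\nu\le CLm^2r/n.$$
Apply Lemma 11 at $x=x_{1:n}$, take expectations, and use $r\le2LR_n$. □

## 6 Lower Bounds

The *mixing time* of a chain with kernel $P$ is the least $\tau\ge1$ such that any two rows of $P^\tau$ are within total variation distance $1/2$. The next theorem shows that $e^A$ cannot be replaced by $e^{\gamma A}$ for any $\gamma<1$, in either Theorem 7 or Theorem 9.

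**Theorem 12.** *For every $0<\gamma<1$ there is a $B$ with the following property. Let $\ell$ be large enough, $g\ge1$ and $n\ge g2^\ell$. Then there is a class of Markov chains that satisfies (1) and contains the stationary true chain $\mu$, with span at most $(\ell+1)\ln2$ and $\ln w_\mu^{-1}=\Theta(g\ell)$. The chain $\mu$ has mixing time at most $\ell+1$, and*
$$\mathcal E_t\ge2^{\gamma\ell}\,\frac{1+\ln w_\mu^{-1}}{n}\qquad\text{for all }n\le t\le2n.$$

**Proof.** Choose $\gamma<\gamma'<\theta<1$, and then $0<\eta\le1/6$ so small that

$$2^{-\theta}\big(\eta^{1-\theta}+(1-\eta)^{1-\theta}\big)\le2^{-\gamma'}.\tag{7}$$

Let $B=\ln\frac1{2\eta}$ and $q=\lfloor2^{\gamma'\ell}/2\rfloor$. For large $\ell$ we have $q\ge\ell+2$ and $n\ge gq\ell$. This is all we use about $n$.

*The source.* There is an idle state, and there are $g$ groups of $q$ *corridors*. From the idle state, the chain enters each corridor with probability $1/(16n)$, and otherwise stays idle. In a corridor it passes through positions $0,1,\ldots,\ell$ and then returns to idle. On arriving at each of positions $1,\ldots,\ell$, it draws a fresh bit, equal to 1 with probability $\eta$. A symbol records the corridor, the position and the bit.

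Whether started idle or stationary, the chain is in a corridor at any given time with probability at most $gq(\ell+1)/(16n)\le1/8$. Every state leads to idle within $\ell+1$ steps, so the mixing time is at most $\ell+1$.

*The models.* A model selects at most one corridor from each group and claims that the bits there are fair. In all other respects, including the initial distribution, it agrees with $\mu$. All weights equal $(q+1)^{-g/\alpha}$, so (1) holds. The error on a bit in a selected corridor is a constant $\kappa\in(0,\ln2]$.

To bound the span, let $u_s=D_s(\nu|\text{idle})$, with $u_s=0$ for $s\le0$. Its increments lie between 0 and $\kappa g\ell/(16n)$. From any history, including $\epsilon$, the chain is idle within $\ell+2$ symbols, at a cost of at most $\ell\kappa$. Hence $u_{s-\ell-2}\le D_s(\nu|x)\le\ell\kappa+u_s$, which gives $A\le(\ell+1)\kappa$.

*The error.* The score is a sum over groups. In each group, MDL therefore selects a corridor with the largest log likelihood ratio, provided that this ratio is positive.

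Fix $t$ and a corridor. With probability at least $5/8$, the chain is idle at times $1$ and $t-2$ and has not entered this corridor in between. With conditional probability $\eta/(16n)$, it then enters at time $t-1$ and draws a 1 at time $t$. The corridor now has log likelihood ratio $B>0$.

Every other corridor of the group has produced either no bits or at least $\ell$ bits. Given the route of the chain, Chernoff's bound and (7) show that its ratio is positive with probability at most $2^{-\gamma'\ell}$. So with probability at least $1/2$ none is positive. MDL then selects the current corridor and incurs error $\kappa$.

These events are disjoint for different corridors, so
$$\mathcal E_t\ge\frac{\kappa\eta\,gq}{64n}.$$
Since $1+\ln w_\mu^{-1}\le Cg\ell$ and $\gamma'>\gamma$, the claim follows for large $\ell$. □

With $g=1$ and $n=q\ell$, the error stays of order at least $1/\ell$ for exponentially many steps. On the same class, the Bayes mixture has total error $O(\ell)$.

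**Example 13.** The exponent of $e^B$ is optimal too. In the same construction take $\ell=2$, any $0<\eta\le1/6$, $q=\lfloor1/\eta\rfloor$ and $n\ge2gq$. Change only the first bit of each corridor: it is now fair, and a model selecting the corridor gives the value 1 probability $2/3$. As before, $B=\ln\frac1{2\eta}$, the span is at most $3\ln2$, and the mixing time is at most 3.

A first bit 1 gives a fresh corridor a positive ratio. A completed passage lowers the ratio unless its second bit is 1. The probability of such a second bit in a given group by time $2n$ is at most $q\eta/8\le1/8$. The preceding argument thus gives, for $n\le t\le2n$,
$$\mathcal E_t\ge c\,\frac{gq}n\ge c\,\frac{e^B}{B}\cdot\frac{R_n}n.$$
With $g=1$ and $n=2q$, the error stays above a constant for about $w_\mu^{-\alpha}$ steps. So light tails and fast mixing alone do not exclude the critical case.

## 7 Applications

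### 7.1 Markov and hidden Markov models

A coupling of the true process suffices to bound the span.

**Proposition 14.** *Suppose that the $\mu$-continuations of any two histories can be coupled so that they agree after their first $T$ symbols, with $\mathbf ET\le T_0$. Suppose also that*
$$\Big|\ln\frac{\nu(y|x)}{\mu(y|x)}-\ln\frac{\nu(y|x')}{\mu(y|x')}\Big|\le K$$
*for all $\nu$ and all histories $xy$ and $x'y$. Then $A\le2BT_0+K$.*

**Proof.** Compare the log likelihood ratios of the coupled continuations. The first $T$ symbols contribute at most $2BT$ to the difference, and the rest at most $K$. Take expectations. □

**Markov chains.** Let $\mu$ and the models be time-homogeneous first-order chains, where $\mu$ has mixing time $\tau$. The models need not mix. Coupling in blocks of length $\tau$ gives $T_0=2\tau$, and we may take $K=2B$. Thus $A\le6B\tau$. If $\mu$ is stationary, then $\beta(m)\le2^{-\lfloor m/\tau\rfloor}$, and Theorem 9 yields

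$$\mathcal E_n\le e^{CB\tau}\,\frac{R_n\ln^2(2n)}{n}.\tag{8}$$

By Theorem 12, the exponential dependence on $\tau$ is necessary.

**Hidden Markov models.** Let $\mu$ and the models be hidden Markov models with arbitrary numbers of hidden states. Suppose that all emission probabilities are at least $\delta$. Suppose also that each row of a hidden transition matrix is at least $\delta$ times any other row, counting the initial distribution as a row.

Then (1) holds with $B=\max(1,\ln\delta^{-1})$. Two copies of the hidden chain can be made to meet with probability at least $\delta$ per step, so $T_0=1/\delta$ works. The predictive law of the next hidden state is always a mixture of rows. Hence $\nu(y|x)\ge\delta\nu(y|x')$, likewise for $\mu$, and $K=2\ln\delta^{-1}$ works. Theorem 7 gives average error $O(R_n/n)$, with a constant depending only on $\alpha$ and $\delta$, although these models have unbounded memory.

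### 7.2 Classification

Let the inputs $u_1,u_2,\ldots$ form a stationary Markov chain with mixing time $\tau$. For noisy labels and finitely many inputs, take as a symbol the previous label together with the current input. Let all models share the true input dynamics, which cancel when scores are compared. Then (8) applies under (1). The construction in Theorem 12 has this form, with positions as inputs and bits as labels.

Noise-free labels violate (1). Here we allow countably many inputs. The models are deterministic classifiers, listed by decreasing weight, and MDL uses the first one that has made no mistake so far. This rule was studied along random walks in [AV95]. Let the true classifier have position $N\le w_\mu^{-1}$, and let $p_n$ be the probability that MDL errs on $u_{n+1}$. For i.i.d. inputs, $p_n=O((1+\ln N)/n)$ [BEHW87]. Dependence turns $\ln N$ into its square.

**Theorem 15.** *For noise-free classification and $n\ge2$, we have $p_n\le C\tau\ln^2(Nn)/n$.*

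**Proof.** Only the first $N$ classifiers matter. Let $k=\lceil\ln(Nn^2)\rceil$, $m=32\tau k$ and $\delta=20mk/n$. We may assume $n\ge4m$. Let $q_j(u)$ be the probability that classifier $j$ errs on one of the $m$ inputs following $u$. Call $j$ *safe at $u$* if $q_j(u)\le\delta$.

Suppose that the stationary mean of $q_j$ exceeds $\delta/4$. From any state, $j$ errs within $2m$ steps with probability at least $\delta/4-2^{-32k}\ge4mk/n$. So it survives $n$ inputs with probability at most $e^{-k}$.

Otherwise, the states where $j$ is unsafe have stationary probability at most $1/4$. Split the times $n-m+1,\ldots,n$ into residue classes modulo $\tau$, each of size $32k$. In each class, the Doob martingale of the number of unsafe times has increments of range at most $1+\frac12+\frac14+\cdots=2$. By the Azuma-Hoeffding inequality, more than half of these times are unsafe with probability at most $e^{-k}$.

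Hence, outside an event of probability $N\tau e^{-k}\le1/n$, the classifier $J$ selected at time $n$ is safe at $u_t$ for at least half of the last $m$ times $t$.

Let $j_t$ be the first classifier that is correct on $u_1,\ldots,u_t$ and safe at $u_t$. It exists, since the true classifier qualifies. Let $E_t$ be the event that $j_t$ errs during $(t,t+m]$. By the Markov property, $\mathbf P(E_t)\le\delta$.

Suppose that $J$ errs on $u_{n+1}$. Then all classifiers up to $J$ have erred by time $n+1$. If $J$ is safe at $u_t$, where $n-m<t\le n$, then $j_t\le J$, and so $E_t$ occurs. Outside the exceptional event, a mistake thus forces at least $m/2$ of these $m$ events. By Markov's inequality, $p_n\le2\delta+1/n$. □

**Theorem 16.** *Let $\tau\ge2$, let $k$ be a large enough integer, and let $\tau k^2\le n\le e^k$. There are an input chain with mixing time at most $\tau$ and a list of classifiers with $\ln N\le Ck$ such that $p_n\ge c\tau k^2/(n\ln n)$.*

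The list can be given the light-tailed weights $w_j=(j+1)^{-2/\alpha}$.

**Proof.** An input is a triple $(z^-,z,a)$ of two *names* from $\{1,\ldots,n^4\}$ and an age $a\ge0$. With probability $2/\tau$ the chain jumps to $(z,z',0)$, where $z'$ is uniform. Otherwise the age increases by 1. Two copies with the same jump times and new names coincide after two jumps. Two jumps occur within $\tau$ steps with probability at least $1/2$, so the mixing time is at most $\tau$.

Fix disjoint sets of names $Z_1,\ldots,Z_k$, each of density $\tau/n$, and let $b=\lceil k/\ln n\rceil$. A false classifier is specified by a set $I\subseteq\{1,\ldots,k\}$, an index $i\in I$, names $y_0,\ldots,y_l$ with $l<b$, and an age $s\le n$. It errs on $(z^-,z,a)$ exactly when one of the following holds:

1. $z\in Z_{i'}$ for some $i'\notin I$, or $z\in Z_i\setminus\{y_0\}$;
2. $z^-=y_h$ and $z\ne y_{h+1}$ for some $h<l$;
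3. $z^-=y_l$, or both $z=y_l$ and $a>s$.

Order these classifiers lexicographically by $(|I|,l,s)$, and put the true classifier last. Then $\ln N\le C(k+b\ln n)\le Ck$.

Let $z_0,\ldots,z_v$ be the successive names in $u_1,\ldots,u_n$, and let $s^*$ be the age in $u_n$. Let $I^*$ index the sets $Z_i$ that meet $\{z_1,\ldots,z_v\}$. Let $E_i$ be the event that exactly one of $z_1,\ldots,z_v$ lies in $Z_i$, and that it is among the last $b$.

Suppose that the names are distinct, that $v\ge2$, and that some $E_i$ occurs. Then $I^*$, this $i$, the names from the visit to $Z_i$ onwards, and $s^*$ specify a consistent classifier. Every consistent false classifier has $I\supseteq I^*$, so the first one has $I=I^*$. By rule 1, its name $y_0$ is among $z_1,\ldots,z_v$. By rules 2 and 3, the names from there on are $y_0,\ldots,y_h=z_v$ for some $h\le l$. Replacing $(l,s)$ by $(h,s^*)$ preserves consistency, so minimality forces $(l,s)=(h,s^*)$. By rule 3, this classifier errs on $u_{n+1}$ whether or not the chain jumps.

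With probability at least $1/2$ we have $n/\tau\le v\le4n/\tau$. Given such a $v$,
$$e^{-8}\,b\tau/n\le\mathbf P(E_i)\le b\tau/n,\qquad\mathbf P(E_i\cap E_{i'})\le(b\tau/n)^2\quad(i\ne i').$$
Since $kb\tau/n\le1$, the second moment inequality gives $\mathbf P(\bigcup_iE_i)\ge c\,kb\tau/n$. Two names coincide with probability at most $n^{-2}$, which is negligible in comparison. □

## 8 Discussion

The light-tails bounds for MDL do extend to dependent data. With bounded span and bounded likelihood ratios, the error decays at the rate of the index of resolvability, and the critical case of [PH05] cannot occur. The exponential gap to Bayesian prediction remains, but its exponent is the span of the class instead of the complexity of the truth.

The cause is that a model can take the lead through a brief streak of luck, just as it enters a context where it is wrong. Such streaks stop mattering once some model has gained a lead that outlasts its bad contexts, and this can take about $e^A$ attempts. Requiring a margin of $A+1$ before changing models removes the exponential cost.

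Several questions remain. We have not optimized the polynomial factors, and we do not know whether the factor $m^2$ in Theorem 9 can be removed. The exponents of $e^A$ and $e^B$ are optimal separately, but we have not shown that their product is needed. For models with unbounded memory, our bound is an average over a range of steps. Finally, Gaussian regression requires replacing bounded likelihood ratios by a tail condition, and Example 13 shows that some such condition is necessary.

## References

[AD13] A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Information Theory* 59, 2013.

[AV95] D. Aldous and U. Vazirani. A Markovian extension of Valiant's learning model. *Information and Computation* 117, 1995.

[BC91] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Information Theory* 37, 1991.

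[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[Grü07] P. D. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

[HJW21] Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

[HJW24] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024.

[Hut09] M. Hutter. Discrete MDL predicts in total variation. arXiv:0909.4588, 2009.

[Li99] J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

[LMTY26] Q. Li, X. Mao, S.-H. Teng, and G. Yang. Prediction under imperfect compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

[Mil20] A. Milovanov. Predictions and algorithmic statistics for infinite sequence. arXiv:2005.03467, 2020.

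[MMG92] A. S. Morse, D. Q. Mayne, and G. C. Goodwin. Applications of hysteresis switching in parameter adaptive control. *IEEE Trans. Automatic Control* 37, 1992.

[Mou04] G. V. Moustakides. Optimality of the CUSUM procedure in continuous time. *Annals of Statistics* 32, 2004.

[Pag54] E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.

[PH05] J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Information Theory* 51, 2005. arXiv:cs/0506022.

[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Res27] Minimum description length estimation for stochastic processes: resolvability on path space. arXiv:2612.45173.

[Yu94] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22, 1994.

[Zha04] T. Zhang. On the convergence of MDL density estimation. *COLT*, 2004.

[ZT22] I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.
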